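# On Identifiability and Its Failure in Multidimensional Stochastic Differential Equations with Normal Mixture Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maitra and Bhattacharya (2016) studied consistency in scalar stochastic differential equations (SDEs) whose random effects follow a normal mixture. They dispensed with an extra identifiability assumption used in earlier work. For vector random effects they required each path's information matrix to be positive definite, and they left multidimensional SDEs open.

In this article we show that consistency does not extend to multidimensional SDEs under such hypotheses. We construct three-dimensional SDEs with bounded coefficients and almost surely positive definite information, in which centred bivariate normal random effects with correlations $\rho$ and $-\rho$ give the same law of the whole path. The diffusion coefficient can be smooth and invertible off one plane, or everywhere invertible and Hölder continuous of every order below one. For $d\ge2$ random effects the construction works in dimension $3\lceil\log_2 d\rceil$. In these models the number of mixture components is not identifiable either. Even up to sign changes, the covariance matrix cannot be estimated at a minimax rate faster than $n^{-1/(2d)}$.

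The three-dimensional example is sharp. Suppose the diffusion coefficient is everywhere invertible, the information is positive definite and the integrand of the likelihood is $C^1$. Then every bivariate random effects density is identifiable if the diffusion coefficient is locally Lipschitz or the state dimension is at most two. The same holds for any $d$ under a spanning condition.

**Keywords:** Finite mixture of normals; Identifiability; Minimax lower bound; Random effects; Stochastic differential equations; Unique continuation.

## 1 Introduction

Population studies in which every subject contributes a trajectory are often described by the system

$$dX_i(t)=b(X_i(t))\phi_i\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^0,\qquad i=1,\dots,n.\tag{1.1}$$

The process $X_i$ takes values in $\mathbb R^m$ and is observed continuously on $[0,T]$. The functions $b:\mathbb R^m\to\mathbb R^{m\times d}$ and $\sigma:\mathbb R^m\to\mathbb R^{m\times m}$ are known. The random effects $\phi_i\in\mathbb R^d$ and the Brownian motions $W_i$ are all independent, and the $\phi_i$ have a common unknown law $G$. Put $a=\sigma\sigma^\top$. We assume throughout:

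- **(A1)** $b$ and $\sigma$ are continuous with at most linear growth, and $b=a\omega$ for a $C^1$ matrix function $\omega$. For every fixed value $\varphi$ of the effect, (1.1) has a weak solution with a unique law $P_\varphi$.

With $Q=\omega^\top a\omega$, which equals $b^\top a^{-1}b$ wherever $a$ is invertible, the sufficient statistics of a path up to time $t$ are

$$U_t=\int_0^t\omega(X_s)^\top dX_s,\qquad V_t=\int_0^tQ(X_s)\,ds.\tag{1.2}$$

By Girsanov's theorem the laws $P_\varphi$ on $[0,T]$ are equivalent. The law $P_G=\int P_\varphi\,G(d\varphi)$ of one path has the following density with respect to $P_0$:

$$p_G=\int\exp\Big(\varphi^\top U_T-\tfrac12\varphi^\top V_T\varphi\Big)\,G(d\varphi).\tag{1.3}$$

The usual nondegeneracy condition is:

- **(A2)** $V_T$ is positive definite almost surely.

Delattre, Genon-Catalot and Samson (2013, 2016) studied the maximum likelihood estimator (MLE) for $m=1$, first for normal $G$ and then for normal mixtures. They obtained identifiability from an extra assumption. Große Ruse, Samson and Ditlevsen (2017) treated general $m$ and normal $G$. Their assumption (SA3) requires $(U_T,V_T)$ to have a continuous Lebesgue density that is positive on a ball. This is hard to check, and it fails whenever an entry of $Q$ is constant.

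Maitra and Bhattacharya (2016) stated strong consistency for normal mixtures and $m=1$ without the extra assumption. Their hypotheses are $C^1$ coefficients of linear growth, finite $V_T$, a compact parameter space and, for vector effects, (A2). They proposed the case $m>1$ as future work.

### 1.1 Need for a condition beyond positive definite information

Under (A2) every path carries information on every linear combination of the effects, so one might expect the extra assumption to be unnecessary in all dimensions. We show that the answer depends on unique continuation for the generator of the diffusion.

- For every $d\ge2$ there are models satisfying (A1) and (A2), with $m=3\lceil\log_2d\rceil$, in which no centred normal law with a nondiagonal covariance matrix is identifiable (Theorem 3).
- The ambiguity cannot be disregarded in the way that label switching is. After factoring it out, the minimax rate in these models is still no faster than $n^{-1/(2d)}$ (Theorem 5).
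- Suppose $\sigma$ is everywhere invertible, and either $a$ is locally Lipschitz or $m\le2$. Then (A1) and (A2) identify every absolutely continuous $G$ when $d\le2$, and for all $d$ under a spanning condition (Theorem 9). Strong consistency of the MLE for normal mixtures follows (Theorem 10).

The examples rest on a solution of an elliptic equation that vanishes on a half-space. Such solutions were found by Pliś (1963) and refined by Miller (1974) and Mandache (1998). We use their scheme of passing to ever higher frequencies in alternating directions. We give the construction in full, since we need a nondivergence equation without lower order terms, and also a smooth degenerate version. Daudé, Kamran and Nicoleau (2019) used Miller's example to obtain nonuniqueness in a Calderón problem. Mixtures that can exchange coordinates between components are familiar in regression with too few design points (Hennig, 2000). We know of no earlier example with nondegenerate normal effects under (A1) and (A2).

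Section 2 isolates a symmetry of the likelihood, and Section 3 builds models that have it. Section 4 contains the lower bound and Section 5 the positive results. Section 6 concludes. Two technical proofs are in the supplement, Sections S-1 and S-2.

We write $\mathcal D$ for the group of diagonal $d\times d$ matrices with diagonal entries $\pm1$, and $DG$ for the law of $D\phi$ when $\phi\sim G$. We call $G$ *symmetric* if $\phi$ and $-\phi$ have the same law. Matrix norms are operator norms, and $C$ denotes a constant that may change from line to line.

## 2 Likelihood when the sufficient statistic stays on the coordinate axes

Suppose that $u_1,\dots,u_d\in C^2(\mathbb R^m)$ satisfy the following conditions.

- **(C1)** $\operatorname{tr}(a\nabla^2u_j)=0$ on $\mathbb R^m$ for every $j$.
- **(C2)** There are disjoint open sets $O_1,\dots,O_d$, none containing $x^0$, such that $u_j$ and $\nabla u_j$ vanish outside $O_j$.

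Take

$$\omega=(\nabla u_1,\dots,\nabla u_d),\qquad b=a\omega.\tag{2.1}$$

By Itô's formula, the $j$-th coordinate of $U_t$ is $u_j(X_t)$. Hence at most one coordinate of $U_T$ is nonzero. Also $\nabla u_j^\top a\nabla u_l=0$ for $j\ne l$, so $V_T$ is diagonal. For symmetric $G$, (1.3) becomes

$$p_G=\int\cosh(\varphi^\top U_T)\exp\Big(-\tfrac12\sum_j\varphi_j^2(V_T)_{jj}\Big)\,G(d\varphi).$$

The integrand is even in each coordinate of $\varphi$ separately. This proves the following lemma.

**Lemma 1.** *Assume (A1), (C1), (C2) and (2.1). Then $P_G=P_{DG}$ for every symmetric $G$, every $D\in\mathcal D$ and every $T>0$.*

The difficulty is to have (A2) as well. Each $u_j$ must then be a nonzero solution of (C1) that vanishes on an open set.

## 3 Failure of consistency in multidimensional SDEs

### 3.1 Solutions vanishing on a half-space

Write points of $\mathbb R^3$ as $(x_1,x_2,z)$. The next lemma is proved in Section S-1.

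**Lemma 2.** *In each of two versions, I and II, there are a function $u_+:\mathbb R^3\to\mathbb R$ and a bounded function $\sigma_0:\mathbb R^3\to\mathbb R^{3\times3}$ with the following properties. Here $u_-(x_1,x_2,z)=u_+(x_1,x_2,-z)$ and $a_0=\sigma_0\sigma_0^\top$.*

*(a) $u_+=0$ for $z\le0$. The critical points of $u_+$ in $\{z>0\}$ lie in countably many planes $z=\text{const}$.*

*(b) The last row of $\sigma_0$ is $(0,0,1)$, the matrix $\sigma_0$ is invertible for $z\neq0$, and $\operatorname{tr}(a_0\nabla^2u_\pm)=0$ on $\mathbb R^3$.*

*(c) The functions $u_\pm$, $\sigma_0^\top\nabla u_\pm$ and $a_0\nabla u_\pm$ are $C^\infty$. They and each of their derivatives are bounded by polynomials in $|z|$.*

*(d) In version I, $\sigma_0$ is $C^\infty$ with bounded derivatives. In version II, $\sigma_0=I$ on $\{z=0\}$, and $\sigma_0$ is Hölder continuous of every order below one.*

### 3.2 Construction of the models

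Fix $d\ge2$ and put $k=\lceil\log_2d\rceil$, $m=3k$ and $x^0=0$. Write $y\in\mathbb R^m$ as $(y^1,\dots,y^k)$, where $y^l\in\mathbb R^3$ has last coordinate $z^l$. Choose distinct sign vectors $\epsilon(1),\dots,\epsilon(d)\in\{+,-\}^k$ and define

$$\kappa(y)=\exp\Big(-\sum_l(z^l)^2\Big),\qquad \sigma(y)=\kappa(y)\operatorname{diag}\big(\sigma_0(y^1),\dots,\sigma_0(y^k)\big),$$

$$u_j(y)=\prod_{l=1}^ku_{\epsilon_l(j)}(y^l),\qquad O_j=\{y:\ \epsilon_l(j)z^l>0\text{ for all }l\}.$$

Define $\omega$ and $b$ by (2.1). The two versions of Lemma 2 give *Model I* and *Model II*.

#### 3.2.1 Verification of the conditions

Since $a$ is block diagonal, (C1) follows from Lemma 2(b), applied to one factor of $u_j$ at a time. Condition (C2) follows from Lemma 2(a).

By Lemma 2(c) and the decay of $\kappa$, both $b$ and $\sigma^\top\omega$ are bounded and $C^\infty$ with bounded derivatives. In particular $\|V_T\|\le CT$. Model I has Lipschitz coefficients and so has a unique strong solution. In Model II the drift is bounded, and $a$ is bounded, continuous and positive definite at each point. Such an equation has a weak solution that is unique in law (Stroock and Varadhan, 1979, Theorem 7.2.1). Thus (A1) holds.

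It suffices to verify (A2) under $P_0$. Let $X^l$ be the $l$-th block of $X$ and $Z^l$ its last coordinate. Then $dZ^l=\kappa(X)\,dW^{l,3}$, where $W^{l,3}$ is the corresponding coordinate of $W$. So $(Z^1,\dots,Z^k)$ is a Brownian motion started at zero and run with a continuous, strictly increasing clock. By Blumenthal's zero-one law it enters every open orthant at arbitrarily small times. Almost surely, therefore, $X$ spends positive time in every $O_j$ before $T$.

The occupation times formula gives $\int_0^T1_E(N_t)\,d\langle N\rangle_t=0$ for every continuous local martingale $N$ and every countable set $E$. We apply it twice.

First take $N=Z^l$. For almost every $t$, the point $X_t^l$ lies neither on $\{z=0\}$ nor on the planes of Lemma 2(a) or their reflections. Hence $\sigma_0^\top\nabla u_\pm(X^l_t)\neq0$ at almost every time at which $\pm Z^l_t>0$.

Next take $N=u_\pm(X^l)$ and $E=\{0\}$. Here $d\langle N\rangle=\kappa^2|\sigma_0^\top\nabla u_\pm|^2dt$, so $u_\pm(X_t^l)\ne0$ at almost every such time.

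It follows that $u_j(X_t)\neq0$ at almost every time spent in $O_j$. The continuous local martingale $u_j(X)$ is thus not constant on $[0,T]$, and its quadratic variation $(V_T)_{jj}$ is positive. Since $V_T$ is diagonal, (A2) holds.

Together with Lemma 1, this establishes our main result.

**Theorem 3.** *Let $d\ge2$ and $m=3\lceil\log_2d\rceil$. Models I and II satisfy (A1) and (A2) for every $T>0$. In both, $\sigma$ and $Q$ are bounded, and $b$ is bounded and $C^\infty$ with bounded derivatives. Moreover:*

- *In Model I, $\sigma$ is $C^\infty$ with bounded derivatives. It is invertible outside finitely many hyperplanes, on which the path spends zero time.*
- *In Model II, $\sigma$ is invertible at every point and Hölder continuous of every order below one.*

*In both models, $P_G=P_{DG}$ for every symmetric $G$, every $D\in\mathcal D$ and every $T>0$.*

### 3.3 Consequences for classical and Bayesian inference

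Every centred normal law is symmetric, and $DN(0,\Omega)=N(0,D\Omega D)$. For $d=2$ the sign of the correlation is therefore lost.

Now let $\mu$ have no zero coordinate. Averaging $DG$ over $D\in\mathcal D$ shows that the mixtures

$$\tfrac12N(\mu,I)+\tfrac12N(-\mu,I)\qquad\text{and}\qquad2^{-d}\sum_{D\in\mathcal D}N(D\mu,I)\tag{3.1}$$

give the same path law. They have $2$ and $2^d$ components, which can be as widely separated as we like.

Any statistic, including a posterior distribution, has the same distribution under two parameters that give the same path law. We obtain the following.

**Corollary 4.** *Consider Model I or II, with arbitrary and possibly unequal observation horizons $T_i$.*

*(i) If $\Omega\ne D\Omega D$, no estimator and no posterior distribution of the covariance matrix is consistent under both $N(0,\Omega)$ and $N(0,D\Omega D)$.*

*(ii) No estimator and no posterior distribution of the number of components is consistent under both mixtures in (3.1).*

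Model I has $C^1$ coefficients of linear growth and bounded, positive definite information. So the strong consistency theorem of Maitra and Bhattacharya (2016), read with a three-dimensional state and bivariate effects, is false even for one normal component.

## 4 Lower bound on the rate when sign changes are disregarded

One might hope to keep the rate $n^{-1/2}$ by estimating $\Omega$ only up to the finite group $\mathcal D$. The appropriate loss is the pseudometric

$$\delta(\Omega,\Omega')=\min_{D\in\mathcal D}\|\Omega-D\Omega'D\|.$$

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). Let $H^2=\int(\sqrt p-\sqrt q)^2$ denote the squared Hellinger distance. Suppose two parameters are at distance at least $2r$, and the laws of one observation satisfy $nH^2\le1/4$. Then under one of the two parameters, any estimator based on $n$ observations errs by at least $r$ with probability at least $1/4$.

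Our two parameters are signed cycles. Urschel, Brunel, Moitra and Rigollet (2017) used this device for determinantal point processes.

### 4.1 Verification of the two-point conditions

Define symmetric integer matrices $E^\pm$ by

$$\tfrac12\varphi^\top E^\pm\varphi=\sum_{j<d}\varphi_j\varphi_{j+1}\pm\varphi_d\varphi_1.$$

They have trace zero and norm at most $2$. For $0<\varepsilon\le1/8$ put $\Omega^\pm=(I-\varepsilon E^\pm)^{-1}$, so that $\|\Omega^\pm-I\|\le1/3$.

*Separation.* At $\varphi=(1,\dots,1)^\top$, the form $\frac12\varphi^\top E^+\varphi$ equals $d$. The form $\frac12\varphi^\top DE^-D\varphi$ is there a sum of $d$ signs whose product is $-1$, so it is smaller. Thus $E^+-DE^-D$ is a nonzero integer matrix, and its norm is at least one. The identity

$$\varepsilon(E^+-DE^-D)=(I-\varepsilon E^+)(\Omega^+-D\Omega^-D)(I-\varepsilon DE^-D)$$

now gives $\delta(\Omega^+,\Omega^-)\ge(4/5)^2\varepsilon\ge\varepsilon/2$.

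*Closeness of the path laws.* By Theorem 3, $N(0,\Omega^\pm)$ gives the same path law as $\bar G^\pm=2^{-d}\sum_DN(0,D\Omega^\pm D)$. Let $\gamma_d$ be the standard normal density. With $\varphi_{d+1}=\varphi_1$, put

$$\mathsf C=\prod_{j=1}^d\cosh(\varepsilon\varphi_j\varphi_{j+1}),\qquad\mathsf S=\prod_{j=1}^d\sinh(\varepsilon\varphi_j\varphi_{j+1}).$$

Write each of the $d$ factors of $\exp(\frac\varepsilon2\varphi^\top E^\pm\varphi)$ as $\cosh\pm\sinh$, expand, and average over sign changes. A term survives only if it contains no $\sinh$ factor or all of them. Hence $\bar G^\pm$ has density $\gamma_d(\mathsf C\pm\mathsf S)/K^\pm$. Here $K^\pm=\int\gamma_d\exp(\frac\varepsilon2\varphi^\top E^\pm\varphi)\ge1$ by Jensen's inequality.

We have $|\mathsf S|/\mathsf C\le\varepsilon^d\prod_j\varphi_j^2$ and $\mathsf C\le e^{|\varphi|^2/8}$. Normalizing two vectors of norm at least one at most doubles their distance. Therefore

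$$H^2(\bar G^+,\bar G^-)\le4\int\gamma_d\big(\sqrt{\mathsf C+\mathsf S}-\sqrt{\mathsf C-\mathsf S}\big)^2\le8\int\gamma_d\frac{\mathsf S^2}{\mathsf C}\le8\varepsilon^{2d}\int\gamma_d\,e^{|\varphi|^2/8}\prod_j\varphi_j^4=C_d\,\varepsilon^{2d}.$$

The Markov kernel $\varphi\mapsto P_\varphi$ does not increase $H$, so the same bound holds for the path laws. Taking $\varepsilon$ to be a small multiple of $n^{-1/(2d)}$ yields the following theorem.

**Theorem 5.** *For each $d\ge2$ there is $c_d>0$ such that, in Model I or II with $G=N(0,\Omega)$, for every $T>0$, every $n\ge1$ and every estimator $\hat\Omega_n$,*

$$\sup_{\|\Omega-I\|\le1/2}\ \mathbb P_\Omega\Big(\delta(\hat\Omega_n,\Omega)\ge c_d\,n^{-1/(2d)}\Big)\ge\frac14.$$

## 5 Identifiability and strong consistency under unique continuation

In this section (A1) and (A2) hold and $\sigma$ is invertible at every point. We use the condition:

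- **(A3)** Either $a$ is locally Lipschitz or $m\le2$.

It enters only through the following classical theorem, whose case $m=1$ is uniqueness for linear ordinary differential equations.

**Theorem 6** (Aronszajn, Krzywicki and Szarski, 1962; Bers and Nirenberg, 1955, for $m=2$). *Let $a$ be continuous and positive definite and satisfy (A3), and let $\beta$ be a locally bounded vector field. If $v\in C^2(\mathbb R^m)$ solves $\operatorname{tr}(a\nabla^2v)+\beta^\top\nabla v=0$ and is constant on a nonempty open set, then $v$ is constant.*

Let $\omega_j$ be the $j$-th column of $\omega$. Define

$$\ell_j(y)=-\tfrac12\operatorname{tr}\big(a(y)\nabla\omega_j(y)\big),\qquad q_y(\varphi)=\tfrac12\varphi^\top Q(y)\varphi-\ell(y)^\top\varphi.$$

Let $\Lambda\subset\mathbb R^d$ be the linear span of the integrals $\oint\omega(\gamma)^\top d\gamma$ over piecewise $C^1$ loops at $x^0$. These quantities correspond to the reciprocal invariants of Clark (1991). For $d\ge3$ we also use the condition:

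- **(A4)** For some $\varphi$, the space $\Lambda$ and the vectors $Q(y)\varphi-\ell(y)$, $y\in\mathbb R^m$, together span $\mathbb R^d$.

For example, (A4) holds for $dX=\phi X\,dt+dW$ with a random $m\times m$ matrix $\phi$. There $\Lambda$ consists of the antisymmetric matrices, and $\varphi=I$ gives the matrices $yy^\top+\frac12I$.

It also holds in Models I and II. There $\ell=0$, and $Q(y)(1,\dots,1)^\top$ is a positive multiple of the $j$-th basis vector at some point of $O_j$.

### 5.1 Identifiability of the random effects density

Let $G$ and $G'$ be absolutely continuous with $P_G=P_{G'}$, and let $g$ be the difference of their densities. We want to show that $g=0$. The first step is a support argument in the manner of Stroock and Varadhan (1972). Section S-2 proves it under our weak regularity assumptions.

**Lemma 7.** *Let $t\le T$, and let $\gamma:[0,t]\to\mathbb R^m$ be piecewise $C^1$ with $\gamma_0=x^0$ and $\int_0^tQ(\gamma_s)\,ds$ positive definite. Then*

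$$\int\exp\Big(\varphi^\top\!\int_0^t\omega(\gamma)^\top d\gamma-\int_0^tq_{\gamma_s}(\varphi)\,ds\Big)g(\varphi)\,d\varphi=0.$$

We also need a classical fact, a special case of the results of Ax (1971). A *Nash function* is a real analytic function that satisfies a nontrivial polynomial equation over its variables.

**Lemma 8.** *Let $f_1,\dots,f_r$ be Nash functions on a connected open set, no two of which differ by a constant. Then $e^{f_1},\dots,e^{f_r}$ are linearly independent.*

**Proof.** Restrict to a segment on which no difference is constant. Suppose there is a relation $\sum c_ie^{f_i}=0$ with nonzero algebraic functions $c_i$, and take a shortest one. Dividing by its first term and differentiating gives a shorter relation, whose coefficients must all vanish. Thus $df=-dc/c$ for a nonconstant difference $f=f_i-f_j$ and an algebraic function $c$. On a compact Riemann surface carrying $f$ and $c$, the form $dc/c$ has only simple poles. The form $df$ has a pole of order at least two, which is a contradiction. ∎

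#### 5.1.1 Reduction to the level sets of a quadratic map

Choose $y_1,\dots,y_N$ so that the polynomials $q_{y_i}$ span all the $q_y$. The matrix $V_*=\sum_iQ(y_i)$ is positive definite. Otherwise some nonzero vector would be annihilated by every $Q(y)$, contrary to (A2).

Let $B(y)\in\mathbb R^d$ be the integral of $\omega^\top d\gamma$ along the segment from $x^0$ to $y$. The map $B$ is continuous. If $\psi\perp\Lambda$, the field $\omega\psi$ has no circulation, and so

$$\nabla(\psi^\top B)=\omega\psi.\tag{5.1}$$

The loop integrals form an additive group, which is connected because loops can be shrunk to $x^0$. Its closure is a closed connected subgroup of $\mathbb R^d$. It is therefore a linear subspace, and equals $\Lambda$.

Now take $t_i>0$ with $\sum t_i<T$, and apply Lemma 7 to the following path. For each $i$, it travels to $y_i$, waits there for time $t_i$ and returns by the same route. It then runs through a loop, and finally along the segment to $y$. Let the travelling time tend to zero. By dominated convergence, and density of the loop integrals in $\Lambda$,

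$$\int\exp\Big(\varphi^\top B(y)+\varphi^\top\lambda-\sum_it_iq_{y_i}(\varphi)\Big)g(\varphi)\,d\varphi=0\qquad(y\in\mathbb R^m,\ \lambda\in\Lambda).\tag{5.2}$$

Let $\Pi$ be the orthogonal projection onto $\Lambda$, and put

$$\Phi(\varphi)=\big(\Pi\varphi,\,q_{y_1}(\varphi),\dots,q_{y_N}(\varphi)\big),\qquad g_0=g\exp\Big(-\frac T{2N}\sum_iq_{y_i}\Big).$$

By (5.2), the image under $\Phi$ of the signed measure $e^{\varphi^\top B(y)}g_0\,d\varphi$ has a Laplace transform that converges absolutely and vanishes near the origin. Hence

$$\Phi_*\big(e^{\varphi^\top B(y)}g_0(\varphi)\,d\varphi\big)=0\qquad\text{for every }y.\tag{5.3}$$

Equation (5.2) also says that the Laplace transform of $g_0$, which is entire, vanishes on $B(\mathbb R^m)+\Lambda$. Thus

$$g=0\quad\text{whenever }B(\mathbb R^m)+\Lambda\text{ has an interior point}.\tag{5.4}$$

This settles $d=1$ without (A3). Indeed, either $\Lambda=\mathbb R$, or $B$ is nonconstant by (5.1).

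#### 5.1.2 Verification when the quadratic map has full rank

Assume (A3), and suppose that $d\Phi$ has rank $d$ at some point. The latter is exactly (A4). The set $\mathcal R$ where the rank is $d$ is then the complement of a proper algebraic set. For $\varphi\in\mathcal R$, the set

$$\mathcal F(\varphi)=\{\varphi'\in\mathcal R:\Phi(\varphi')=\Phi(\varphi)\}$$

is discrete and semialgebraic, hence finite.

Put $\mathcal J=\det(d\Phi^\top d\Phi)^{1/2}$. By the area formula, $\Phi_*(h\,d\varphi)$ has density $\xi\mapsto\sum_{\varphi'\in\mathcal R\cap\Phi^{-1}(\xi)}h(\varphi')/\mathcal J(\varphi')$ with respect to $d$-dimensional Hausdorff measure. The same formula shows that null sets of that measure have Lebesgue null preimages in $\mathcal R$. Apply this to (5.3) for rational $y$, and use the continuity of $B$. For almost every $\varphi$,

$$\sum_{\varphi'\in\mathcal F(\varphi)}\frac{g_0(\varphi')}{\mathcal J(\varphi')}\,e^{\varphi'^\top B(y)}=0\qquad\text{for all }y.\tag{5.5}$$

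List the points of $\mathcal F(\varphi)$ in lexicographic order. This defines semialgebraic maps, and such maps are Nash outside a semialgebraic set of lower dimension (Bochnak, Coste and Roy, 1998). So, up to a null set, $\mathcal R$ is a finite union of connected open sets on each of which

$$\mathcal F(\varphi)=\{\varphi^1(\varphi),\dots,\varphi^r(\varphi)\}$$

for pointwise distinct Nash maps $\varphi^i$. Since $\Phi\circ\varphi^i=\Phi$, each $\varphi^i$ is a local diffeomorphism.

Suppose that $g$ is not zero almost everywhere. Choose one of these open sets, $\mathcal C$, in which $\{g\ne0\}$ has positive measure. Fix any $\eta_1,\dots,\eta_r\in\mathbb R^m$. By (5.5), the analytic function

$$\det\big(e^{\varphi^i(\varphi)^\top B(\eta_l)}\big)_{i,l}=\sum_\pi\operatorname{sgn}(\pi)\,e^{f_\pi(\varphi)},\qquad f_\pi(\varphi)=\sum_l\varphi^{\pi(l)}(\varphi)^\top B(\eta_l),$$

vanishes on a set of positive measure, and hence on all of $\mathcal C$. Group the exponents that differ by constants. By Lemma 8, $f_{\rm id}-f_\pi$ is constant on $\mathcal C$ for some permutation $\pi\ne\mathrm{id}$.

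For each $\pi\neq\mathrm{id}$, the set of $(\eta_1,\dots,\eta_r)$ with this property is closed. Finitely many such sets cover $\mathbb R^{mr}$, so one of them contains a product of open balls. Fix that $\pi$ and an index $i$ with $j=\pi(i)\ne i$. Let $O$ be the $i$-th ball and put $\psi(\varphi)=\varphi^i(\varphi)-\varphi^j(\varphi)$.

This vector is nonzero. It is orthogonal to $\Lambda$, because $\Pi\varphi^i=\Pi\varphi^j$. Put $v_\varphi=\psi(\varphi)^\top B$. Differentiating $f_{\rm id}-f_\pi$ with respect to $\eta_i$ and using (5.1), we find that

$$\nabla v_\varphi(y)=\omega(y)\psi(\varphi)\quad\text{does not depend on }\varphi\in\mathcal C,\text{ for }y\in O.\tag{5.6}$$

On the other hand, $q_y(\varphi^i)=q_y(\varphi^j)$ for every $y\in\mathbb R^m$. Written out, this is

$$\tfrac12\operatorname{tr}(a\nabla^2v_\varphi)+\tfrac12\nabla v_\varphi^\top a\nabla v_\varphi+\nabla v_\varphi^\top b\,\varphi^j(\varphi)=0\quad\text{on }\mathbb R^m.\tag{5.7}$$

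This equation has the form in Theorem 6, with $\beta=a\nabla v_\varphi+2b\varphi^j$. The function $v_\varphi$ is not constant, since $\psi^\top V_*\psi>0$. Hence $\nabla v_\varphi(y)\neq0$ at some $y\in O$.

By (5.6), at this $y$ the first two terms of (5.7) and the vector $b^\top\nabla v_\varphi$ do not depend on $\varphi$. That vector is nonzero, since $\psi^\top b^\top\nabla v_\varphi=\nabla v_\varphi^\top a\nabla v_\varphi>0$. So (5.7) confines $\varphi^j(\mathcal C)$ to an affine hyperplane, which is impossible for a local diffeomorphism. Therefore $g=0$.

#### 5.1.3 Verification in the remaining bivariate case

Let $d=2$, and suppose that $d\Phi$ has rank at most one everywhere. The gradient $\xi$ of $\sum_iq_{y_i}$ is an invertible affine function of $\varphi$.

Consider any $q_y$, or any linear form $\lambda^\top\varphi$ with $\lambda\in\Lambda$. Its gradient can be written as $A\xi+c$, and the rank condition gives $\det(A\xi+c,\xi)=0$ for all $\xi$. This forces $c=0$ and makes $A$ a multiple of $I$. Hence $\Lambda=\{0\}$, and every $Q(y)$ is a multiple of $V_*$.

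At a point where this multiple is nonzero, $\omega$ has rank two. By (5.1), $B$ is a submersion there, and (5.4) gives $g=0$.

We have proved the following theorem.

**Theorem 9.** *Assume (A1) and (A2), and let $\sigma$ be invertible at every point. Then $G\mapsto P_G$ is injective on absolutely continuous laws in each of the following cases:*

*(i) $d=1$;*

*(ii) $d=2$ and (A3) holds;*

*(iii) $d$ is arbitrary and both (A3) and (A4) hold.*

### 5.2 Strong consistency of the MLE

We use Wald's theorem in the following form (Wald, 1949; Redner, 1981). Let $\Theta$ be compact, let $p_\theta$ be almost surely positive and continuous in $\theta$, and suppose that $E_{\theta_0}\sup_\theta\log^+(p_\theta/p_{\theta_0})<\infty$. Then the distance from the MLE to $\{\theta:P_\theta=P_{\theta_0}\}$ tends to zero almost surely.

Let $\Theta$ be a compact set of parameters of $M$-component normal mixture densities $g_\theta$ with positive definite covariance matrices. The envelope $g^*=\sup_\theta g_\theta$ is bounded and has Gaussian tails. Continuity of $p_\theta$ follows from (1.3), (A2) and dominated convergence. By Fubini's theorem,

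$$E_{\theta_0}\sup_\theta\frac{p_\theta}{p_{\theta_0}}\le\int g^*(\varphi)\,E_0\Big[\frac{dP_\varphi}{dP_0}\Big]d\varphi=\int g^*<\infty.$$

By Theorem 9, $P_\theta=P_{\theta_0}$ implies $g_\theta=g_{\theta_0}$. Finally, a finite normal mixture determines its distinct components and their weights (Yakowitz and Spragins, 1968). This gives our last result.

**Theorem 10.** *Under the hypotheses of Theorem 9, in any of its three cases, let $\Theta$ be as above. Suppose that $\theta_0\in\Theta$ has distinct components and positive weights. Then the MLE converges almost surely to $\theta_0$, up to the labelling of the components.*

## 6 Summary and discussion

For multidimensional SDEs, smooth coefficients and positive definite information do not suffice for consistent estimation of normal or normal mixture random effects. Working up to the lost symmetry does not restore the parametric rate.

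For bivariate effects, Theorem 9 shows that the examples cannot be improved in the following respects.

- In Model II, the state dimension three cannot be lowered to two.
- In Model II, Hölder continuity of every order below one cannot be raised to Lipschitz continuity.
- In Model I, the diffusion coefficient cannot be made invertible everywhere while remaining smooth.

For every $d$, both models satisfy (A4). Each therefore violates exactly one hypothesis of Theorem 9(iii): invertibility at every point for Model I, and (A3) for Model II.

For applications, $C^1$ coefficients of linear growth with $\sigma$ everywhere invertible satisfy (A1) and (A3). With at most two random effects, (A2) then gives the strong consistency of Theorem 10 in every state dimension, with no assumption on the density of $(U_T,V_T)$.

We have not determined whether (A4) can be dropped when $d\ge3$, and we do not claim an upper bound matching Theorem 5.

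## Supplementary Material

### S-1 Proof of Lemma 2

**Modes.** For $z>0$ put $s=e^{1/z}$, so that $s\to\infty$ as $z\downarrow0$ and $\partial_z=-s\log^2\!s\;\partial_s$. Primes denote derivatives in $z$. Let $J$ be a large even integer. We first work in the region $s>J-\frac16$, with indices $j\ge J-1$. The constants in the estimates for this region do not depend on $j$ or $J$. Define

$$F_j=\exp\big(-s^3/3-s(s-j)^2\big),\qquad\rho_j=\begin{cases}e^{\sqrt j}&\text{in version I},\\ j^3\log^2j&\text{in version II}.\end{cases}$$

Write $O^*(s^{-c})$ for a function which, together with each of its $s$-derivatives, is $O(s^{-c})$. For $|s-j|\le2$, direct differentiation gives

$$\frac{F_j'}{F_j}=s\log^2\!s\,\big(s^2+2s(s-j)+(s-j)^2\big)=s^3\log^2\!s\,\big(1+O^*(s^{-1})\big),$$

$$\frac{F_j''}{F_j}=s^6\log^4\!s\,\big(1+O^*(s^{-1})\big).$$

Choose smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ as follows.

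- $\chi=1$ on $[-\frac23,\frac23]$, and $\chi=0$ outside $(-\frac56,\frac56)$.
- $\zeta=1$ on $[-\frac56,\frac56]$, $\zeta=0$ outside $(-\frac76,\frac76)$, and $\sum_{i\in\mathbb Z}\zeta(\cdot-2i)=1$.

Let $\nu(j)=1$ for even $j$ and $\nu(j)=2$ for odd $j$. Put $\chi_j=\chi(s-j)$ and $\vartheta_j=\rho_jx_{\nu(j)}$, and define

$$u=\sum_j\chi_jF_j\cos\vartheta_j,\qquad\alpha_\nu=\sum_{j:\,\nu(j)=\nu}\zeta(s-j)\frac{F_j''}{\rho_j^2F_j}\quad(\nu=1,2).$$

At most two terms of $u$ are present at any height, and their indices are consecutive. The estimates above give

$$\alpha_\nu=\begin{cases}s^6\log^4\!s\;e^{-2\sqrt s}\,\big(1+O^*(s^{-1/2})\big)&\text{in version I},\\ 1+O^*(s^{-1})&\text{in version II}.\end{cases}\tag{S-1.1}$$

**The error and its removal.** On the support of $\chi_j$ we have $\alpha_{\nu(j)}=F_j''/(\rho_j^2F_j)$. Hence

$$R:=\alpha_1\partial_1^2u+\alpha_2\partial_2^2u+\partial_z^2u=\sum_j(\chi_j''F_j+2\chi_j'F_j')\cos\vartheta_j.$$

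Let $i$ be the integer nearest to $s$. Then $R=0$ unless $\frac16\le|s-i|\le\frac13$. When $|s-i|\le\frac13$, we have $\chi_i=1$, and

$$F_j/F_i\le\exp\big(-s(\tfrac49-\tfrac19)\big)=e^{-s/3}\qquad(j=i\pm1).\tag{S-1.2}$$

For $\nu=\nu(i)$ set

$$e_\nu=\frac{R\cos\vartheta_i}{\rho_i^2F_i},\qquad c_\nu=\frac{R\sin\vartheta_i}{2\rho_iF_i'},$$

and set $e_\nu=c_\nu=0$ for the other value of $\nu$. These functions vanish near half-integer values of $s$, so they are smooth. Each differentiation costs at most a power of $s$ or a frequency, and the frequencies involved are $O(e^{\sqrt s})$. By (S-1.2),

$$e_\nu,\ c_\nu\text{ and each of their partial derivatives are }O(e^{-s/4}).\tag{S-1.3}$$

Choose $J$ so large that the following hold throughout the region:

- $F_j'>0$ and $F_j''>0$ for $|s-j|\le2$;
- $\alpha_\nu+e_\nu-c_\nu^2>0$;
- $|(\chi_jF_j)'|<F_i'$ for $|s-i|\le\frac13$ and $j=i\pm1$.

Define

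$$\sigma_0=\begin{pmatrix}\tau_1&0&c_1\\0&\tau_2&c_2\\0&0&1\end{pmatrix},\qquad\tau_\nu=(\alpha_\nu+e_\nu-c_\nu^2)^{1/2}.$$

This matrix is invertible. Since $c_1c_2=0$,

$$a_0=\begin{pmatrix}\alpha_1+e_1&0&c_1\\0&\alpha_2+e_2&c_2\\c_1&c_2&1\end{pmatrix}.$$

For $\nu=\nu(i)$, only the $i$-th term of $u$ depends on $x_\nu$. Therefore

$$\operatorname{tr}(a_0\nabla^2u)=R+e_\nu\partial_\nu^2u+2c_\nu\partial_\nu\partial_zu=R-R\cos^2\vartheta_i-R\sin^2\vartheta_i=0.$$

**Large $z$.** On $|s-J|<\frac16$ we have $u=F_J\cos(\rho_Jx_1)$ and $\sigma_0=\operatorname{diag}(\sqrt{\alpha_1},\sqrt{\alpha_2},1)$. Keep the above definitions for $s\ge J-\frac1{12}$.

For larger $z$, continue $F_J$ to a smooth function $f$ with $f''>0$, and $f''=1$ for large $z$. Then $f$ and $f'$ stay positive. Continue $\alpha_2$ to a smooth positive function equal to $1$ for large $z$. In this range put

$$u=f\cos(\rho_Jx_1),\qquad\alpha_1=\frac{f''}{\rho_J^2f},\qquad\sigma_0=\operatorname{diag}(\sqrt{\alpha_1},\sqrt{\alpha_2},1).$$

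The equation continues to hold. Here $\sigma_0$ is invertible and bounded with bounded derivatives, $u$ and its derivatives grow polynomially in $z$, and $u$ has no critical points.

**Critical points.** Suppose $|s-i|\le\frac13$. A critical point must have $\sin\vartheta_i=0$. But then $|\partial_zu|\ge F_i'-\max_{j=i\pm1}|(\chi_jF_j)'|>0$, so there is none.

Suppose $i+\frac13\le s\le i+\frac23$. Both cutoffs equal one, so a critical point must have $\sin\vartheta_i=\sin\vartheta_{i+1}=0$ and $F_i'=F_{i+1}'$. These last two functions are analytic and differ at $s=i+\frac13$. They therefore agree at only finitely many heights in this interval.

**The plane $z=0$.** Put $u_+=u$ for $z>0$ and $u_+=0$ for $z\le0$. Then (a) holds. As $z\downarrow0$, the function $u$ and each of its derivatives are $O(e^{-s^3/4})$. By (S-1.1) and (S-1.3), $\sigma_0$ is bounded and each of its derivatives is bounded by a power of $s$. So $u$, $\sigma_0^\top\nabla u$ and $a_0\nabla u$ tend to zero uniformly with all their derivatives, and extend smoothly by zero.

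For $z<0$ define $\sigma_0(x_1,x_2,z)=S\sigma_0(x_1,x_2,-z)S$, where $S=\operatorname{diag}(1,1,-1)$. This preserves the last row and makes $u_-$ a solution. On $z=0$ put $\sigma_0=\operatorname{diag}(0,0,1)$ in version I and $\sigma_0=I$ in version II. Properties (b) and (c) follow.

In version I, (S-1.1) and (S-1.3) show that $\tau_\nu$ is $e^{-\sqrt s}$ times a function whose derivatives of every order are bounded by powers of $s$. Thus $\tau_\nu$ and $c_\nu$ tend to zero uniformly with all their derivatives. Hence $\sigma_0$ is $C^\infty$ with bounded derivatives.

In version II, the same estimates give $\|\sigma_0-I\|\le C/s$ and $\|\nabla\sigma_0\|\le C\log^2s$ near the plane. Let $h>0$ be small. On the slab $|z|\le1/\log(1/h)$, the matrix $\sigma_0$ is within $Ch$ of $I$. Outside the slab its gradient is at most $C\log^2(1/h)$. Its values at two points at distance $h$ therefore differ by at most $Ch\log^2(1/h)$. This proves (d). ∎

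### S-2 Proof of Lemma 7

Put $F(U,V)=\int\exp(\varphi^\top U-\frac12\varphi^\top V\varphi)g(\varphi)\,d\varphi$. This function is continuous where $V$ is positive definite. The restrictions of $P_G$ and $P_{G'}$ to $[0,t]$ agree, so $F(U_t,V_t)=0$ almost surely under $P_0$.

It therefore suffices to find measures $P^K$, equivalent to $P_0$, under which

$$U_t\to\int_0^t\omega(\gamma)^\top d\gamma+\int_0^t\ell(\gamma_s)\,ds,\qquad V_t\to\int_0^tQ(\gamma_s)\,ds\tag{S-2.1}$$

in probability as $K\to\infty$.

Put $Y=X-\gamma$ and $\tau=t\wedge\inf\{s:|Y_s|\ge1\}$. Up to time $\tau$, both $\sigma(X)$ and $\sigma(X)^{-1}$ are bounded. By Girsanov's theorem there is a measure $P^K$, equivalent to $P_0$, with a Brownian motion $W^K$ such that

$$dY=-KY\,ds+\sigma(X)\,dW^K\quad\text{on }[0,\tau].$$

The drift of $|Y|^4$ is at most $-4K|Y|^4+C|Y|^2\le C/K$. Hence $E^K|Y_{\tau'}|^4\le C/K$ for every stopping time $\tau'\le\tau$. It follows that $\sup_{s\le\tau}|Y_s|\to0$ in probability and $P^K(\tau=t)\to1$. This gives the limit of $V_t$.

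By Itô's formula, for $r\le\tau$,

$$Y_rY_r^\top=\int_0^r\big(a(X_s)-2KY_sY_s^\top\big)ds+N_r,$$

where the entries of the martingale $N$ have quadratic variation at most $C\int_0^\tau|Y|^2ds$. Consequently

$$K\int_0^rYY^\top ds\to\tfrac12\int_0^ra(\gamma)\,ds$$

in probability, uniformly in $r\le\tau$. In particular $K\int_0^\tau|Y|^2ds$ is bounded in probability. Approximation by step functions then gives, for every continuous deterministic matrix function $A_s$,

$$K\int_0^\tau Y_s^\top A_sY_s\,ds\to\tfrac12\int_0^t\operatorname{tr}\big(A_s\,a(\gamma_s)\big)ds.\tag{S-2.2}$$

On $\{\tau=t\}$, with $\Delta=\omega_j(X)-\omega_j(\gamma)$, the $j$-th coordinate of $U_t$ equals

$$\int_0^t\omega_j(X)^\top d\gamma+\int_0^t\omega_j(\gamma)^\top dY+\int_0^t\Delta^\top\sigma(X)\,dW^K-K\int_0^t\Delta^\top Y\,ds.$$

The first term tends to $\int_0^t\omega_j(\gamma)^\top d\gamma$. The second tends to zero by integration by parts, because $\omega_j(\gamma_s)$ is Lipschitz in $s$. The third tends to zero because its quadratic variation does.

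In the fourth term, $\Delta=\nabla\omega_j(\gamma)Y+o(|Y|)$ uniformly, since $\omega$ is $C^1$. By (S-2.2), this term tends to $-\frac12\int_0^t\operatorname{tr}(a\nabla\omega_j)(\gamma_s)\,ds=\int_0^t\ell_j(\gamma_s)\,ds$. This proves (S-2.1). ∎
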